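# Dimension-optimal exploration in contextual reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning in which each episode comes with a context that changes its rewards and transitions. The contexts form an arbitrary sequence fixed in advance. When the model is linear in $d$ features, we give a polynomial-time algorithm with expected regret $O(H^3\sqrt{dK\ln A\ln K})$ over $K$ episodes of length $H$ with $A$ actions. For every fixed $H$, this is minimax optimal up to a constant, logarithms included. The result closes the $\sqrt{dS}$ gap left by Modi and Tewari for linear contextual MDPs with $S$ states. It extends to kernel MDPs at the kernel-bandit rate, and for $H=1$ it removes the iterated logarithms from the best bound for linear contextual bandits. Our approach repurposes an architecture designed for corruption-robustness, in which base learners are trained on random subsamples of the episodes and supervise one another. We arrange the supervision so that every regression has a fixed design.

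## 1 Introduction

Many applications of reinforcement learning (RL) repeat one decision problem under changing circumstances. A course of treatment is planned for one patient after another, and a tutoring session is run for one student after another. Side information, or *context*, is available at the start of each episode and affects both rewards and transitions. The population may drift or change abruptly, so the contexts need not follow any distribution.

We focus on models that are linear in known, context-dependent features, with an arbitrary sequence of contexts fixed in advance. For episodes of length one, this is the linear contextual bandit. With $d$ features and few actions, its regret over $K$ rounds is $\sqrt{dK}$ up to logarithms [Aue02, CLRS11]. For longer episodes, the known bounds lose at least another $\sqrt d$. For example, with $S$ states, $A$ actions and $d$-dimensional contexts, Modi and Tewari [MT20] prove an upper bound of order $dS\sqrt{AK}$ and a lower bound of order $\sqrt{dSAK}$. With kernel features the effective dimension can grow polynomially in $K$, and the same loss can make the guarantee vacuous. Vakili [Vak24] posed its removal as an open problem.

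There are three natural approaches, and each meets an obstacle. Optimistic algorithms choose their data according to the noise in earlier data, and their confidence intervals pay $\sqrt d$ for this dependence. Elimination algorithms avoid the dependence in bandits, but sampling the surviving actions uniformly can take exponentially many episodes in RL [LSSS21]. Finally, one can draw a fresh batch of episodes for each policy update. With arbitrary contexts, however, one batch may say nothing about the next.

### 1.1 Our contribution

We give an algorithm, Relay, with

$$\mathbb E[\mathrm{Regret}]=O\big(H^3\sqrt{\gamma K\ln A}\big).\tag{1.1}$$

Here $\gamma$ is the information gain of the features, which is $O(d\ln K)$ in dimension $d$. The bound has no lower-order term and does not depend on the number of states. A high-probability version also holds. The consequences are as follows.

| Model | Previous bound | This paper |
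|---|---|---|
| Tabular MDP, $d$-dimensional contexts | $\tilde O(H^2dS\sqrt{AK})$ [MT20] | $O(H^3\sqrt{dSAK\ln A\ln K})$ |
| Linear or linear mixture MDP | leading term $\tilde O(d\sqrt{H^3K})$ [HZZG23, ZGS21] | $O(H^3\sqrt{dK\ln A\ln K})$ |
| Kernel MDP | $\tilde O(H^2\gamma\sqrt K)$ plus a covering term [YJW+20] | $O(H^3\sqrt{\gamma K\ln A})$ |
| Linear contextual bandit | $\sqrt{dK\ln A\ln K}\cdot\mathrm{poly}(\ln\ln AK)$ [LWZ19] | $O(\sqrt{dK\ln A\ln K})$ |

The first row matches the lower bound of [MT20] in $d,S,A,K$ up to logarithms. The second and fourth are tight up to constants for fixed $H$ (Section 7). For Matérn kernels, the third attains the exponent of the kernel-bandit lower bound [SBC17].

The result has two limitations. Our power of $H$ is larger than in the previous bounds, and we do not claim that it is optimal. Also, the contexts may not react to the learner's play. The $\sqrt{dK}$ bandit bounds make the same assumption, whereas optimistic algorithms do not need it.

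**Our techniques.** We start from the corruption-robust algorithm of Lykouris, Simchowitz, Slivkins, and Sun [LSSS21], which builds on [LMP18]. It runs base learners side by side, charges each episode to a random one, and lets each learner restrict the actions of the next. There, subsampling dilutes the corruption that a learner sees. We exploit two other properties of the architecture. Random charging shows every learner a sample of the same context sequence, which consecutive batches cannot do. One-way supervision lets us make each learner's design and regression targets independent of its own noise.

The difficulty is the *trajectory mismatch* identified in [LSSS21]: a learner must evaluate policies that go where its data did not. Their remedy is to switch mid-episode to that learner's optimistic policy. This would let the learner steer its own data, so we cannot use it. We give two replacements.

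The first keeps nested active sets and samples each active action in proportion to a power of its uncertainty. This already gives the optimal dependence on the dimension, together with a certificate for every episode. The second replaces active sets by multiplicative weights and gives the sharp bound (1.1).

### 1.2 Related work

**Contextual MDPs.** Regret under arbitrary contexts was studied in [AN14, DLWB19, MT20]. Policy certificates were introduced in [DLWB19]. Chen and Zhang [CZ26] treat tabular MDPs whose contexts determine the available actions.

**Linear and kernel MDPs.** Linear MDPs were analyzed in [JYWJ20] and linear mixture MDPs in [AJS+20]. The lower bound of order $d\sqrt K$ in [ZGS21] uses exponentially many actions, so it is consistent with (1.1). Vakili and Olkhovskaya [VO23] study domain partitioning for kernels with polynomial eigendecay. Our analysis assumes no eigendecay.

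**Independent samples.** Separating the data into levels to obtain independence is due to Auer [Aue02]; see also [CLRS11, VKM+13, LWZ19]. Those algorithms assign a round to a level according to its confidence width, whereas we assign it at random. Contexts that react to the learner pose a different problem even for bandits [Jin26]. Using separate episodes for different stages is a standard device, used for example in [LWG+23].

**Other ingredients.** Our uncertainty recursion resembles that of reward-free exploration [KMD+21]. Sampling by a power of the uncertainty appears in batched linear bandits [RYZ21]. The soft Bellman update, and the fact that it averages errors, come from [AGK12, VKS+20]. Exponential weights run separately for each context appear in [NO20], and bonuses quadratic in the width appear in [LWL21].

## 2 Preliminaries and main results

**Model.** There is a standard Borel state space $\mathcal X$, a set $\mathcal A$ of $A\ge2$ actions, a horizon $H$, and $K\ge2$ episodes. We omit routine measurability checks. Let $\Phi$ be a subset of the unit ball of a separable Hilbert space.

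The context of episode $k$ consists of an initial state $x_{k;1}$ and feature maps $\phi_{k;h}:\mathcal X\times\mathcal A\to\Phi$ for $h\in[H]$. All contexts are fixed before the interaction, and each is revealed at the start of its episode. The mean rewards and the transitions satisfy

$$r_{k;h}(x,a)=\langle\phi_{k;h}(x,a),\theta_h\rangle\in[-1,1],\qquad P_{k;h}f(x,a)=\langle\phi_{k;h}(x,a),\mu_hf\rangle$$

for every bounded $f:\mathcal X\to\mathbb R$. Here $P_{k;h}f$ is the expectation of $f$ at the next state. The vectors $\theta_h$ and linear maps $\mu_h$ are unknown. They satisfy $\|\theta_h\|\le B$ and $\|\mu_hf\|\le B\|f\|_\infty$ for a known $B$. Observed rewards have $1$-sub-Gaussian noise. After stage $H$ the process enters a terminal state where all value functions vanish, so $\mu_H$ plays no role.

A linear MDP with arbitrary initial states is the case in which the features do not depend on $k$. A reward function announced with the context can be encoded as one more feature.

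**Regret.** Let $Q^\star_{k;h}$, $V^\star_{k;h}$ and $\pi^\star_k$ be the optimal value functions and an optimal policy of episode $k$. We write $V^\star_k$ and $V_k^\pi$ for values at $x_{k;1}$. The learner commits to a mixture $\boldsymbol\pi_k$ of Markov policies, and

$$\mathrm{Regret}:=\sum_{k=1}^K\big(V_k^\star-V_k^{\boldsymbol\pi_k}\big).$$

**Conventions and notation.** We drop the index $k$ when the episode is fixed, and $\lesssim$ hides absolute constants. We write $\mathcal T_hf=r_h+P_hf$ and $\iota=\ln(2/\delta)$. The operator $\mathbb E^\pi$ averages over a fresh trajectory of $\pi$ in the current episode's MDP, with all estimates held fixed. Inside it, functions with stage index $h$ are evaluated at $(x_h,a_h)$. With $\mathrm{gap}_h(x,a)=V_h^\star(x)-Q_h^\star(x,a)$, telescoping gives

$$V^\star-V^\pi=\mathbb E^\pi\sum_h\mathrm{gap}_h.\tag{2.1}$$

Finally, $\gamma\ge1$ is any number such that

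$$\ln\det\Big(I+B^2\sum_{i=1}^K\phi_i\phi_i^\top\Big)\le\gamma\qquad\text{for all }\phi_1,\dots,\phi_K\in\Phi.$$

**Main results.** Our algorithm has two versions, both defined in Section 3.

**Theorem 1 (Main guarantee).** *For every number $L$ of base learners and every $\delta\in(0,1)$, with probability at least $1-\delta$, Relay.Soft satisfies*

$$\mathrm{Regret}\le\frac KL\big(12H^2\ln A+12\iota+16\big)+320H^4L\gamma+160H^3\iota.\tag{2.2}$$

*For $L=\big\lceil\sqrt{K\ln A/(H^2\gamma)}\,\big\rceil$, this gives $\mathbb E[\mathrm{Regret}]\lesssim H^3\sqrt{\gamma K\ln A}$. Replacing $\ln A$ by $\ln(A/\delta)$ in both $L$ and the bound gives a guarantee that holds with probability $1-\delta$.*

**Theorem 2 (Certificates).** *Let $|\mathcal X|=S<\infty$. Relay.Hard uses $O(H\ln A\ln K)$ base learners, does not need to know $\gamma$, and announces a number $\varepsilon_k$ before each episode. With probability at least $1-\delta$, we have $V_k^\star-V_k^{\boldsymbol\pi_k}\le\varepsilon_k$ for all $k$, and*

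$$\sum_k\varepsilon_k\le H^5\sqrt{\gamma K}\cdot\mathrm{polylog}(SAHK/\delta).$$

**Corollary 3.** *The expected regret of Relay.Soft is bounded as follows.*

1. *With features in $\mathbb R^d$ and $B\le K$, it is $O(H^3\sqrt{dK\ln A\ln K})$.*
2. *Suppose episode $k$ is the convex combination, with revealed weights $z_k$, of $d$ unknown MDPs on $S$ states. Then it is $O(H^3\sqrt{dSAK\ln A\ln K})$.*
3. *Suppose the state-action space is $[0,1]^D$, with continuous actions, and the features are those of a Matérn-$\nu$ kernel. After discretizing the actions, it is $\tilde O(H^3K^{(\nu+D)/(2\nu+D)})$ for fixed $B,D,\nu$.*

*Proof.* For (1), the AM–GM inequality bounds the log-determinant by $d\ln(1+KB^2/d)$.

For (2), take $\phi_{k;h}(x,a)=e_{x,a}\otimes z_k$. The dimension is $dSA$ and $B=\sqrt{dSA}$, so $\gamma=dSA\ln(1+K)$ suffices.

For (3), the feature map is Hölder continuous. Hence a grid of $\mathrm{poly}(K)$ actions approximates every feature to within $1/(BK)$. Since $Q_h^\star$ is linear with a coefficient of norm at most $BH$, every state has a grid action with gap at most $H/K$. By (2.1), restricting to the grid costs at most $H^2$ in total. Finally, $\gamma=\tilde O(K^{D/(2\nu+D)})$ for this kernel [VKP21]. ∎

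The assumption in [Vak24] is that the transition densities $p_h(x'\mid\cdot)$ have RKHS norm bounded uniformly in $x'$. On a unit cube this implies our assumption, with $\mu_hf=\int f(x')p_h(x'\mid\cdot)\,dx'$.

## 3 Our algorithm: Relay

The algorithm coordinates $L$ base learners with sampling probabilities $q_1,\dots,q_L$. Learner $\ell$ keeps one dataset for each stage $h$, which we call *cell* $(\ell,h)$. There are $N=LH$ cells.

> **Algorithm 1 (Relay).** In each episode $k$:
>
> 1. Observe the context. Let $\pi_{k,1}$ be the uniform policy.
> 2. For $\ell=1,\dots,L$, learner $\ell$ makes a pass over $h=H,\dots,1$ and hands on a policy $\pi_{k,\ell+1}$. At stage $h$ it reads only the context, cell $(\ell,h)$, its own functions for stage $h+1$, and the output of learner $\ell-1$.
> 3. Draw a label $(\ell_k,h_k)$, equal to $(\ell,h)$ with probability $q_\ell/H$. Play $\pi_{k,\ell_k}$.
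> 4. Store the feature, reward and next state of stage $h_k$ in cell $(\ell_k,h_k)$. Discard the rest of the trajectory.

Thus $\boldsymbol\pi_k$ is the mixture of the $\pi_{k,\ell}$ with weights $q_\ell$. A learner's data is always collected by the policy it *receives*, never by the policy it produces.

**Model estimates.** Set $\lambda=1/(NB^2)$. Let $(\phi_i,R_i,x_i')$ be the entries of cell $(\ell,h)$ before episode $k$, and let $\Lambda=\lambda I+\sum_i\phi_i\phi_i^\top$. For $\phi=\phi_{k;h}(x,a)$, define

$$\widehat{\mathcal T}_{k,\ell;h}f(x,a)=\sum_i\langle\phi,\Lambda^{-1}\phi_i\rangle\big(R_i+f(x_i')\big),\qquad\sigma_{k,\ell;h}(x,a)=\|\phi\|_{\Lambda^{-1}}.$$

The estimate $\widehat P_{k,\ell;h}f$ is defined in the same way without the rewards. We also write $u_{k,\ell;h}=\min\{1,\sigma_{k,\ell;h}^2\}$.

**Hard supervision.** In Relay.Hard, each learner keeps a lower estimate $\underline Q$, an uncertainty $W$, and active sets. Its parameters are

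$$p=1+H\ln A,\qquad\kappa=A^{1/p},\qquad L=1+\lceil3p\ln K\rceil,\qquad q_\ell\propto\big(1+\tfrac1{2p}\big)^\ell.$$

Note that $\kappa^H\le e$. The bonus is $b_{\ell;h}=\beta\sigma_{\ell;h}+1/K$, where $\beta=7H\big(1+\sqrt{2\ln(8SAHKL/\delta)}\big)$. Learner $\ell$ computes

$$\begin{aligned}
\underline Q_{\ell;h}&=\max\big\{\underline Q_{\ell-1;h},\ \min\{H,\ \widehat{\mathcal T}_{\ell;h}\underline V_{\ell;h+1}-b_{\ell;h}\}\big\},\\
W_{\ell;h}&=\min\big\{W_{\ell-1;h},\ (\widehat P_{\ell;h}w_{\ell;h+1})_++3b_{\ell;h}\big\},\\
\underline V_{\ell;h}(x)&=\max_{a\in\mathcal A_{\ell-1;h}(x)}\underline Q_{\ell;h}(x,a),\\
\mathcal A_{\ell;h}(x)&=\big\{a\in\mathcal A_{\ell-1;h}(x):\ \underline Q_{\ell;h}(x,a)+W_{\ell;h}(x,a)\ge\underline V_{\ell;h}(x)\big\},\\
w_{\ell;h}(x)&=\Big(\sum_{a\in\mathcal A_{\ell;h}(x)}W_{\ell;h}(x,a)^p\Big)^{1/p}.
\end{aligned}$$

It hands on the policy $\pi_{\ell+1;h}(a\mid x)\propto W_{\ell;h}(x,a)^{p-1}$, supported on $\mathcal A_{\ell;h}(x)$. The choice $p=1$ would be uniform elimination, and $p=\infty$ would be greedy pursuit of uncertainty.

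The recursion starts from $\underline V_{\ell;H+1}=w_{\ell;H+1}=0$ and

$$\underline Q_{0;h}=\underline V_{0;h}=-H,\qquad\mathcal A_{0;h}=\mathcal A,\qquad W_{0;h}=2H\kappa^{H-h},\qquad w_{0;h}=\kappa W_{0;h}.$$

By construction, the active sets are nonempty and $|\underline V|\le H$. For $h\le H$, both $W$ and $w$ lie in $(0,6H]$ and are nonincreasing in $\ell$. The certificate is

$$\varepsilon_k=2H\sum_\ell q_\ell\,w_{k,\ell-1;1}(x_{k;1}).$$

**Soft supervision.** In Relay.Soft, a learner reweights the actions instead of removing them. Its parameters are

$$q_\ell=1/L,\qquad\eta=\frac1{6H},\qquad c_h=2(H-h+1),\qquad b_{\ell;h}=5H^2\sigma_{\ell;h}^2+\frac1N.$$

Starting from $\bar V_{\ell;H+1}=0$, learner $\ell$ computes

$$\begin{aligned}
\bar Q_{\ell;h}&=\mathrm{clip}_{[-c_h,c_h]}\big(\widehat{\mathcal T}_{\ell;h}\bar V_{\ell;h+1}+b_{\ell;h}\big),\\
\bar V_{\ell;h}(x)&=\frac1\eta\ln\sum_a\pi_{\ell;h}(a\mid x)\,e^{\eta\bar Q_{\ell;h}(x,a)},\\
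\pi_{\ell+1;h}(a\mid x)&=\pi_{\ell;h}(a\mid x)\,e^{\eta(\bar Q_{\ell;h}(x,a)-\bar V_{\ell;h}(x))}.
\end{aligned}$$

This bonus is quadratic in the width and typically smaller than the noise, so a single $\bar Q$ is not an upper confidence bound. Optimism will hold only on average along the chain.

**Efficient implementation.** In each episode, the functions above are needed only at the stored next states and at the states being visited. Each evaluation uses $O(LA)$ kernel ridge predictions. The running time is therefore polynomial in $K$, $H$, $A$ and $L$, given inner products of features.

## 4 Our analytical framework

This section proves three facts that hold for both versions. The first two reveal the randomness learner by learner, and the third reveals it episode by episode.

### 4.1 One-way supervision gives fixed designs

Realize the interaction using the labels and independent uniform seeds. For each $(k,h)$, one seed generates the action and another generates the outcome, meaning the reward and the next state. The *recorded seeds* of cell $(\ell,h)$ are the stage-$h$ outcome seeds of the episodes labeled $(\ell,h)$.

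Order the cells by increasing $\ell$ and, within a learner, by decreasing $h$. Let $\mathcal F_{\ell,h}$ be generated by all $K$ labels and all seeds, except the recorded seeds of cell $(\ell,h)$ and of later cells. These $\sigma$-fields increase along the order.

**Lemma 4 (Decoupling).** *The following are $\mathcal F_{\ell,h}$-measurable, for all episodes $k$ at once:*

- *the policy $\pi_{k,\ell}$;*
- *the state-action pairs recorded in cell $(\ell,h)$;*
- *the functions computed by learners before $\ell$, and by learner $\ell$ at stages after $h$.*

*Given $\mathcal F_{\ell,h}$, the outcomes recorded in cell $(\ell,h)$ are independent, and each has the law prescribed by its episode's MDP.*

*Proof.* We show by induction on $\ell$ that the data and outputs of all learners before $\ell$, including $\pi_{k,\ell}$, are $\mathcal F_{\ell,H}$-measurable. This is trivial for $\ell=1$.

Assume it for $\ell$. An episode labeled $(\ell,h')$ reaches its recorded pair by running $\pi_{k,\ell}$ in a fixed MDP, using seeds that no cell records. Hence all pairs recorded by learner $\ell$ are $\mathcal F_{\ell,H}$-measurable. The contents of cell $(\ell,h')$ are determined by these pairs and that cell's recorded seeds.

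The functions of learner $\ell$ at stages after $h$ depend only on the contexts, the earlier learners, and the cells $(\ell,h')$ with $h'>h$. They are therefore $\mathcal F_{\ell,h}$-measurable. Likewise, all data and outputs of learner $\ell$ are $\mathcal F_{\ell+1,H}$-measurable, which completes the induction.

The last claim holds because the recorded seeds of cell $(\ell,h)$ are independent and uniform given $\mathcal F_{\ell,h}$. ∎

This lemma is where we use that the contexts are fixed in advance.

**Lemma 5 (Pointwise error).** *Let $f$ be an $\mathcal F_{\ell,h}$-measurable function with $1+\|f\|_\infty\le M$. Fix $k,x,a$ and let $\sigma=\sigma_{k,\ell;h}(x,a)$. Then*

$$\widehat{\mathcal T}_{k,\ell;h}f(x,a)-\mathcal T_{k;h}f(x,a)=\mathrm{bias}+\xi,$$

*where the bias is $\mathcal F_{\ell,h}$-measurable, $|\mathrm{bias}|\le M\sigma/\sqrt N$, and $\mathbb E[e^{t\xi}\mid\mathcal F_{\ell,h}]\le e^{t^2M^2\sigma^2/2}$ for all $t\in\mathbb R$. The same holds for $\widehat P$ and $P$.*

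*Proof.* Condition on $\mathcal F_{\ell,h}$ and let $v=\theta_h+\mu_hf$, so that $\|v\|\le BM$. By Lemma 4, $R_i+f(x_i')=\langle\phi_i,v\rangle+\xi_i$ with independent centered $\xi_i$. Each $\xi_i$ is the sum of a $1$-sub-Gaussian and an $\|f\|_\infty$-sub-Gaussian variable, so it is $M$-sub-Gaussian. The error equals

$$-\lambda\langle\phi,\Lambda^{-1}v\rangle+\sum_i\langle\phi,\Lambda^{-1}\phi_i\rangle\,\xi_i.$$

The first term is at most $\sqrt\lambda\,\sigma\|v\|\le M\sigma/\sqrt N$ in absolute value. The coefficients in the second satisfy $\sum_i\langle\phi,\Lambda^{-1}\phi_i\rangle^2\le\sigma^2$. For $\widehat P$, take $v=\mu_hf$. ∎

### 4.2 Random charging controls the widths

**Lemma 6 (Width sum).** *With probability at least $1-\delta/2$,*

$$\sum_k\sum_{\ell,h}\frac{q_\ell}H\,\mathbb E^{\pi_{k,\ell}}[u_{k,\ell;h}]\le4N\gamma+2\iota.$$

*Proof.* Let $U_k\in[0,1]$ be the value of $u_{k,\ell_k;h_k}$ at the pair recorded in episode $k$. Let $\bar U_k$ be its mean given the earlier episodes. The left-hand side equals $\sum_k\bar U_k$.

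Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb E\exp\big(\sum_k(\bar U_k/2-U_k)\big)\le1$. By Markov's inequality, $\sum_k\bar U_k\le2\sum_kU_k+2\iota$ with probability at least $1-\delta/2$.

Let $\Sigma_{\ell,h}$ be the final value of $\sum_i\phi_i\phi_i^\top$ in cell $(\ell,h)$. Inserting a feature of width $\sigma$ multiplies $\det(\Lambda/\lambda)$ by $1+\sigma^2$, and $\min\{1,\sigma^2\}\le2\ln(1+\sigma^2)$. By concavity of $\ln\det$,

$$\sum_kU_k\le2\sum_{\ell,h}\ln\det(I+NB^2\Sigma_{\ell,h})\le2N\ln\det\Big(I+B^2\sum_{\ell,h}\Sigma_{\ell,h}\Big)\le2N\gamma.\qquad∎$$

It remains to bound each episode's regret by the widths of each learner *under the policy it receives*. The next two sections do this for the two versions.

## 5 Instantiation with hard supervision

**Valid bonuses.** Apply Lemma 5 with $M=7H$, and take a union bound over $2SAHKL$ estimates. With probability at least $1-\delta/2$, for all $k,\ell,h,x,a$,

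$$\big|(\widehat{\mathcal T}_{\ell;h}-\mathcal T_h)\underline V_{\ell;h+1}\big|\le b_{\ell;h},\qquad\big|(\widehat P_{\ell;h}-P_h)w_{\ell;h+1}\big|\le b_{\ell;h}.\tag{5.1}$$

We work on this event and fix an episode. Define the *surplus* $s_{\ell;h}=W_{\ell;h}-P_hw_{\ell;h+1}$.

**Lemma 7 (Admissibility).** *For all $\ell\ge0$ and $h\in[H]$:*

1. *$\underline Q_{\ell;h}\le Q_h^\star\le\underline Q_{\ell;h}+W_{\ell;h}$.*
2. *All optimal actions are active, and $\underline V_{\ell;h}\le V_h^\star\le\underline V_{\ell;h}+w_{\ell;h}$.*
3. *$s_{\ell;h}\ge0$. For $\ell\ge1$, also $s_{\ell;h}\le4\beta\sqrt{u_{\ell;h}}+4/K$.*

*Proof.* The case $\ell=0$ follows from the initialization. We induct on $\ell$ and, for each $\ell$, backward on $h$.

By (5.1), $\widehat{\mathcal T}_{\ell;h}\underline V_{\ell;h+1}-b_{\ell;h}\le Q_h^\star\le H$. This gives the lower bound in (1) and shows that the truncation at $H$ is inactive. For the upper bound, $Q_h^\star-\underline Q_{\ell;h}\le Q_h^\star-\underline Q_{\ell-1;h}\le W_{\ell-1;h}$, and also

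$$Q_h^\star-\underline Q_{\ell;h}\le P_hw_{\ell;h+1}+2b_{\ell;h}\le(\widehat P_{\ell;h}w_{\ell;h+1})_++3b_{\ell;h}.$$

For (2), an optimal action is active for learner $\ell-1$ and satisfies $\underline Q_{\ell;h}+W_{\ell;h}\ge V_h^\star\ge\underline V_{\ell;h}$. It therefore stays active, and (1) at this action gives $V_h^\star\le\underline V_{\ell;h}+w_{\ell;h}$.

For (3), both terms in the minimum defining $W_{\ell;h}$ are at least $P_hw_{\ell;h+1}$. For the first this follows from $s_{\ell-1;h}\ge0$ and $w_{\ell-1;h+1}\ge w_{\ell;h+1}$. For the second it follows from (5.1). Finally, (5.1) gives $s_{\ell;h}\le\min\{4b_{\ell;h},6H\}$, and $6H\le4\beta$. ∎

**Regret of supervised policies.** The next statement is our version of the bound for Q-supervised policies in [LSSS21].

**Proposition 8.** *Every policy $\pi$ supported on the active sets of learner $\ell$ satisfies $V^\star-V^\pi\le2Hw_{\ell;1}(x_1)$.*

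*Proof.* For an active action $a$, Lemma 7 and the definition of the active sets give

$$\mathrm{gap}_h(x,a)\le\underline V_{\ell;h}(x)+w_{\ell;h}(x)-\underline Q_{\ell;h}(x,a)\le2w_{\ell;h}(x).$$

Moreover, $P_hw_{\ell;h+1}(x,a)\le W_{\ell;h}(x,a)\le w_{\ell;h}(x)$, so $\mathbb E^\pi[w_{\ell;h}]$ is nonincreasing in $h$. Now apply (2.1). ∎

**Overcoming trajectory mismatch.** The next proposition shows that data from one policy reduces the uncertainty of all supervised policies.

**Proposition 9 (Contraction).** *For every $\ell\ge1$,*

$$w_{\ell;1}(x_1)\le\big(1-\tfrac1p\big)\,w_{\ell-1;1}(x_1)+e\,\mathbb E^{\pi_\ell}\sum_hs_{\ell;h}.$$

*Proof.* Write $W,w$ for the functions of learner $\ell-1$ and $W',w'$ for those of learner $\ell$. Define

$$\Psi_h=\frac{(W_h')^p}{W_h^{p-1}},\qquad\psi_h=\frac{(w_h')^p}{w_h^{p-1}},\qquad\psi_{H+1}=0.$$

First consider the choice of action at a state $x$. By Hölder's inequality, the normalizer of $\pi_{\ell;h}(\cdot\mid x)$ satisfies $\sum_{a\in\mathcal A_{\ell-1;h}(x)}W_h(x,a)^{p-1}\le\kappa\,w_h(x)^{p-1}$. Since the active sets are nested,

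$$\sum_a\pi_{\ell;h}(a\mid x)\,\Psi_h(x,a)\ge\frac{\sum_{a\in\mathcal A_{\ell-1;h}(x)}W_h'(x,a)^p}{\kappa\,w_h(x)^{p-1}}\ge\frac{\psi_h(x)}\kappa.\tag{5.2}$$

Next consider the transition from $(x,a)$. Let $y=P_hw'_{h+1}$, so that $y\le W_h'=y+s_{\ell;h}\le W_h$. Hölder's inequality and $s_{\ell-1;h}\ge0$ give

$$y\le(P_h\psi_{h+1})^{1/p}(P_hw_{h+1})^{1-1/p}\le(P_h\psi_{h+1})^{1/p}\,W_h^{1-1/p}.$$

The map $t\mapsto t^p/W_h^{p-1}$ is $p$-Lipschitz on $[0,W_h]$. Therefore

$$\Psi_h\le\frac{y^p}{W_h^{p-1}}+p\,s_{\ell;h}\le P_h\psi_{h+1}+p\,s_{\ell;h}.\tag{5.3}$$

Unrolling (5.2) and (5.3), with $\kappa^H\le e$, gives $\psi_1(x_1)\le ep\,\mathbb E^{\pi_\ell}\sum_hs_{\ell;h}$. The claim follows because $w_1'=w_1^{1-1/p}\psi_1^{1/p}\le(1-\frac1p)w_1+\frac1p\psi_1$. ∎

*Proof of Theorem 2.* The policy $\pi_\ell$ is supported on the active sets of learner $\ell-1$, so the certificates are valid by Proposition 8.

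Let $T=\sum_\ell q_\ell\,w_{\ell-1;1}(x_1)$. The choice of $L$ ensures $q_1\le1/K$. We also have $(1-\frac1p)q_{\ell+1}\le(1-\frac1{2p})q_\ell$ and $e\,q_{\ell+1}\le5q_\ell$. Applying Proposition 9 to every term of $T$ but the first gives

$$T\le\frac{6H}K+\Big(1-\frac1{2p}\Big)T+5\sum_\ell q_\ell\,\mathbb E^{\pi_\ell}\sum_hs_{\ell;h}.$$

Solve for $T$, recall that $\varepsilon_k=2HT$, and insert Lemma 7(3). Summing over $k$ with the Cauchy–Schwarz inequality and Lemma 6 yields

$$\sum_k\varepsilon_k\le H^2p\Big(104+80\beta\sqrt{K(4N\gamma+2\iota)}\Big).$$

Up to logarithms, $p$ and $\beta$ are of order $H$ and $N$ is of order $H^2$. ∎

## 6 Instantiation with soft supervision

Hard supervision needs every confidence interval to be correct at every state. Soft supervision needs only sums of errors along the chain, which removes all union bounds. Define the Bellman error and the truncated bonus by

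$$\mathrm{Bell}_{\ell;h}=\bar Q_{\ell;h}-\mathcal T_h\bar V_{\ell;h+1},\qquad\bar b_{\ell;h}=4\min\{b_{\ell;h},H\}.$$

Since $|\bar V_{\ell;h+1}|\le c_h-2$, we have $|\mathcal T_h\bar V_{\ell;h+1}|\le c_h-1$ and $|\mathrm{Bell}_{\ell;h}|\le4H$.

### 6.1 Valid bonuses

The following lemma says that the Bellman error lies between $0$ and $\bar b$ in the sense of exponential moments.

**Lemma 10.** *For every $k,\ell,h$, at every pair $(x,a)$,*

$$\mathbb E\big[e^{-\mathrm{Bell}_{\ell;h}}\mid\mathcal F_{\ell,h}\big]\le1,\qquad\mathbb E\big[e^{\mathrm{Bell}_{\ell;h}-\bar b_{\ell;h}}\mid\mathcal F_{\ell,h}\big]\le1.$$

*Proof.* We drop the indices and condition on $\mathcal F_{\ell,h}$. Lemma 5 applies to $\bar V_{\ell;h+1}$ with $M=2H$. The bias is at most $2H\sigma/\sqrt N\le H^2\sigma^2+1/N$ in absolute value. Hence $m:=b+\mathrm{bias}$ satisfies $4H^2\sigma^2\le m\le2b$, and

$$\mathbb E\,e^{\pm2\xi}\le e^{8H^2\sigma^2}\le e^{2m}.$$

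The Bellman error is $m+\xi$ clipped to an interval that contains $[-1,1]$. It follows that

$$-\mathrm{Bell}\le\max\{-\xi-m,\,-1\},\qquad\mathrm{Bell}-2m\le\max\{\xi-m,\,-1\}.$$

For every real $t$, we have $e^{\max\{t,-1\}}\le(1+e^{2t})/2$. Thus $e^{-\mathrm{Bell}}$ and $e^{\mathrm{Bell}-2m}$ both have mean at most $1$. If $b\le H$, then $\bar b\ge2m$ and we are done. Otherwise $\bar b=4H\ge\mathrm{Bell}$, and the second claim is trivial. ∎

### 6.2 Per-episode regret decomposition

Let $g(t)=(e^{\eta t}-1)/\eta$, and define

$$\Gamma_{\ell;h}(x,a)=e^{\eta(\mathcal T_h\bar V_{\ell;h+1}(x,a)-V_h^\star(x))},\qquad Z_{\ell;h}=\Gamma_{\ell;h}\cdot g\big(\mathrm{Bell}_{\ell;h}-\bar b_{\ell;h}\big).$$

The function $\Gamma_{\ell;h}$ is $\mathcal F_{\ell,h}$-measurable. Because $3\eta H=1/2$, both $\Gamma$ and $\Gamma e^{\eta\,\mathrm{Bell}}=e^{\eta(\bar Q-V^\star)}$ take values in $[1/2,2]$.

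**Proposition 11.** *In every episode, deterministically,*

$$\sum_\ell\big(V^\star-V^{\pi_\ell}\big)\le12H^2\ln A+4\sum_{\ell,h}\mathbb E^{\pi_\ell}[\bar b_{\ell;h}]+2\sum_{\ell,h}\Big(\mathbb E^{\pi_\ell}[Z_{\ell;h}]-\mathbb E^{\pi^\star}[\mathrm{Bell}_{\ell;h}]\Big).$$

*Proof.* We first show that the chain is optimistic on average. Telescoping along a trajectory of $\pi^\star$ gives

$$V^\star-\bar V_{\ell;1}(x_1)=\mathbb E^{\pi^\star}\sum_h\big(\bar Q_{\ell;h}-\bar V_{\ell;h}-\mathrm{Bell}_{\ell;h}\big).$$

By the policy update, $\eta\sum_\ell(\bar Q_{\ell;h}-\bar V_{\ell;h})=\ln(\pi_{L+1;h}/\pi_{1;h})\le\ln A$ at every pair. Hence

$$\sum_\ell\big(V^\star-\bar V_{\ell;1}(x_1)\big)\le6H^2\ln A-\sum_{\ell,h}\mathbb E^{\pi^\star}[\mathrm{Bell}_{\ell;h}].\tag{6.1}$$

We now relate one learner's estimate to the policy it receives. Fix $\ell$ and drop it from the notation. Let $Y_h=e^{\eta(\bar V_h-V_h^\star)}$, so that $Y_{H+1}=1$ and

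$$Y_h(x)=\sum_a\pi_h(a\mid x)\,\Gamma_h(x,a)\,e^{\eta\,\mathrm{Bell}_h(x,a)}.$$

Each summand satisfies

$$\Gamma_he^{\eta\,\mathrm{Bell}_h}=\Gamma_he^{\eta\,\mathrm{Bell}_h}\big(1-e^{-\eta\bar b_h}\big)+\Gamma_h+\eta Z_h\le2\eta\bar b_h+\Gamma_h+\eta Z_h.$$

Using $\Gamma_h\ge1/2$ and then Jensen's inequality,

$$\Gamma_h+\tfrac\eta2\,\mathrm{gap}_h\le\Gamma_he^{\eta\,\mathrm{gap}_h}=e^{\eta P_h(\bar V_{h+1}-V^\star_{h+1})}\le P_hY_{h+1}.$$

Combine the last three displays, unroll over $h$, and use (2.1). This gives

$$Y_1(x_1)\le1+\eta\,\mathbb E^\pi\sum_h(2\bar b_h+Z_h)-\tfrac\eta2\,(V^\star-V^\pi).$$

Since $Y_1(x_1)\ge1+\eta(\bar V_1(x_1)-V^\star)$, we obtain

$$V^\star-V^\pi\le2\big(V^\star-\bar V_1(x_1)\big)+\mathbb E^\pi\sum_h(4\bar b_h+2Z_h).$$

Summing over $\ell$ and inserting (6.1) completes the proof. ∎

### 6.3 Proof of Theorem 1

We collect the noise of each cell over all episodes:

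$$X_{\ell,h}=\frac1K\sum_k\Big(\mathbb E^{\pi_{k,\ell}}[Z_{k,\ell;h}]-\mathbb E^{\pi_k^\star}[\mathrm{Bell}_{k,\ell;h}]\Big).$$

**Lemma 12.** *With probability at least $1-\delta/2$, $\ \sum_{\ell,h}X_{\ell,h}\le6\iota$.*

*Proof.* We first claim that, for $0\le\tau\le2/5$ and $t\le4H$,

$$e^{\tau g(t)}\le1+\tau(e^t-1).\tag{6.2}$$

The two sides agree at $t=0$, and their derivatives are $\tau e^{\eta t+\tau g(t)}$ and $\tau e^t$. On $[0,4H]$ we have $g(t)\le2t$ and $\eta+2\tau\le1$, so the first derivative is at most the second. For $t\le0$ we have $g(t)\ge t$ and $\eta+\tau\le1$, so the first derivative is at least the second. This proves (6.2).

Take $\tau=\Gamma/5$ and $t=\mathrm{Bell}-\bar b$. By (6.2) and Lemma 10, $\mathbb E[e^{Z_{k,\ell;h}/5}\mid\mathcal F_{\ell,h}]\le1$ at every pair.

Now $X_{\ell,h}/6$ is a weighted average of values of $Z/5$, with total weight $5/6$, and of values of $-\mathrm{Bell}$, with total weight $1/6$. The weights come from the visitation measures of $\pi_{k,\ell}$ and $\pi_k^\star$, so they are $\mathcal F_{\ell,h}$-measurable by Lemma 4. Jensen's inequality and Lemma 10 therefore give $\mathbb E[e^{X_{\ell,h}/6}\mid\mathcal F_{\ell,h}]\le1$.

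By Lemma 4, the variables $X$ of all earlier cells are $\mathcal F_{\ell,h}$-measurable. Iterating over the cells gives $\mathbb E\exp\big(\sum_{\ell,h}X_{\ell,h}/6\big)\le1$, and Markov's inequality concludes. ∎

*Proof of Theorem 1.* Sum Proposition 11 over episodes and divide by $L$. On the event of Lemma 12,

$$\mathrm{Regret}\le\frac KL\big(12H^2\ln A+12\iota\big)+\frac4L\sum_{k,\ell,h}\mathbb E^{\pi_{k,\ell}}[\bar b_{k,\ell;h}].$$

We have $\bar b\le20H^2u+4/N$ and $q_\ell/H=1/N$. On the event of Lemma 6, the last term is thus at most $80H^3(4LH\gamma+2\iota)+16K/L$. This proves (2.2).

For the remaining claims, let $\alpha$ denote $\ln A$ or $\ln(A/\delta)$, as appropriate. If $K\alpha<H^2\gamma$ or $\alpha>K$, the trivial bound $2HK$ suffices. Otherwise $L$ is within a factor of $2$ of $\sqrt{K\alpha/(H^2\gamma)}$, and every term of (2.2) is $O(H^3\sqrt{\gamma K\alpha})$ provided that $\iota\lesssim\alpha$. For the high-probability claim, $\iota\le\ln(A/\delta)$. For the expectation, the algorithm does not depend on $\delta$, so integrating (2.2) over $\delta$ replaces $\iota$ by $1+\ln2$. ∎

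### 6.4 Extension to linear mixture MDPs

In a contextual linear mixture MDP, the context supplies features $\phi^f_{k;h}(x,a)\in\mathbb R^d$ for every bounded function $f$. They satisfy $\|\phi^f_{k;h}\|\le1+\|f\|_\infty$ and $\mathcal T_{k;h}f=\langle\phi^f_{k;h},\theta_h\rangle$, where $\|\theta_h\|\le B$.

We use value-targeted regression [AJS+20]. In episode $k$, cell $(\ell,h)$ works with the features $\phi^f_{k;h}/(2H)$ for $f=\bar V_{k,\ell;h+1}$. An episode $i$ stored in the cell keeps its own feature and its own target $R_i+\bar V_{i,\ell;h+1}(x_i')$.

**Corollary 13.** *With these estimates, Theorem 1 and Corollary 3(1) hold for contextual linear mixture MDPs, taking $\Phi$ to be the unit ball of $\mathbb R^d$.*

*Proof.* The proof of Lemma 4 is unchanged. It shows that all these features and the functions $\bar V_{i,\ell;h+1}$ are $\mathcal F_{\ell,h}$-measurable. Given $\mathcal F_{\ell,h}$, the targets follow a linear model with coefficient $2H\theta_h$ and independent $2H$-sub-Gaussian noise. Hence Lemma 5 holds for $\bar V_{k,\ell;h+1}$ with $M=2H$, and Lemma 6 holds verbatim. Sections 6.1–6.3 use linearity only through these lemmas. ∎

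## 7 Lower bound for contextual linear MDPs

We now show that both logarithms in Corollary 3(1) are necessary. The result and the multi-scale construction are due to Li, Wang, and Zhou [LWZ19] for bandits. We include a short proof in our normalization.

**Theorem 14.** *Let $H\ge1$, $d\ge3$, $2\le A\le2^{d-2}$ and $K\ge d^6$. Every algorithm has expected regret $\Omega(\sqrt{dK\ln A\ln K})$ on some instance with features in $\mathbb R^d$, one state, and $B=2$.*

*Proof.* Set

$$m=\lfloor\log_2A\rfloor,\quad G=\Big\lfloor\frac{d-2}m\Big\rfloor,\quad J=\big\lfloor\tfrac16\log_3K\big\rfloor,\quad n=\Big\lfloor\frac K{GJ}\Big\rfloor,\quad\epsilon=\frac1{3\sqrt n}.$$

Then $GJ\le3^Jd\le K^{1/3}$, so $n\ge K^{2/3}/2$ and $\epsilon3^Jd\le1/2$. Identify the actions with $\{\pm1\}^m$, allowing duplicates. We use coordinates $(s,i)\in[G]\times[m]$, an offset coordinate, and a constant coordinate. The constant coordinate of every feature is $1/2$, which represents the trivial transition with $B=2$.

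Draw independent uniform signs $\zeta_{s,i,j}$ for $j\in[J]$, and let $\vartheta_{s,i,j}=\sum_{t<j}3^{-t}\zeta_{s,i,t}$. The vector $\theta_1$ has entry $\vartheta_{s,i,J+1}/\sqrt d$ in coordinate $(s,i)$, entry $1$ in the offset coordinate, and zeros elsewhere. Let $\theta_h=0$ for $h>1$, and let the reward noise be standard Gaussian.

The episodes are divided into phases $(s,j)\in[G]\times[J]$ of length $n$, in lexicographic order. In phase $(s,j)$, the first-stage feature of action $a$ has entries $\epsilon3^j\sqrt d\,a_i$ in the coordinates $(s,i)$ and offset $-\epsilon3^j\sum_ia_i\vartheta_{s,i,j}$. All unspecified entries, including those of leftover episodes, are zero. Every feature has norm at most $1$. The mean reward in phase $(s,j)$ is

$$\epsilon\sum_ia_i\sum_{t\ge j}3^{j-t}\zeta_{s,i,t}\in[-1,1].$$

The inner sum has sign $\zeta_{s,i,j}$ and magnitude at least $1/2$. Each $i$ with $a_i\ne\zeta_{s,i,j}$ therefore costs at least $\epsilon$.

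Flipping $\zeta_{s,i,j}$ changes no context up to the end of phase $(s,j)$. Over that period, it changes the mean rewards only in the phases $(s,j')$ with $j'\le j$, and there by $2\epsilon3^{j'-j}$. The KL divergence between the two histories is thus at most $\frac94n\epsilon^2=\frac14$. By Pinsker's inequality, $a_i\ne\zeta_{s,i,j}$ with probability at least $1/4$ in each episode of the phase.

The regret averaged over the signs is therefore at least $GJnm\epsilon/4\gtrsim m\sqrt{GJK}$. The claim follows since $Gm\ge d/6$, $m\gtrsim\ln A$ and $J\gtrsim\ln K$. ∎

## 8 Conclusions

We determined the minimax regret of contextual linear MDPs up to a factor that depends only on the horizon, for any context sequence fixed in advance. The main tool is a chain of randomly subsampled learners with one-way supervision, which reduces exploration to fixed-design regression.

The main question left open is the dependence on $H$. Our algorithm keeps only one transition per episode and makes no use of variances, so there is room to improve it. It would also be interesting to obtain the sharp bound without knowing $\gamma$, and to extend the approach to the multinomial logit transitions also considered in [MT20].
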